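# Tight Bounds for $k$-median and $k$-means Coresets Queried with More than $k$ Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

An $(\varepsilon,k,z)$-coreset is a weighted point set that reproduces, within a factor $1\pm\varepsilon$, the $(k,z)$-clustering cost of every solution with $k$ centers. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. The optimal size of coresets is by now well understood. We ask what such a summary guarantees when it is later evaluated on $K>k$ centers, assuming nothing about how it was built. Let
$$\gamma(s)=\frac2\pi\arcsin\frac{s}{2-s}.$$

- In every metric space, for $k/K$ bounded away from $1$ and $k\ge\ln^3(1/\varepsilon)$, every $(\varepsilon,k,z)$-coreset has error $O(\varepsilon^{\gamma(k/K)})$ on $K$ centers. The error is relative to the cost of the solution plus the optimal cost with $k/\ln(1/\varepsilon)$ centers. Thus doubling $k$ turns $\varepsilon$ into $\varepsilon^{0.216\ldots}$.
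- The exponent $\gamma(k/K)$ is optimal for every $z$. This holds in finite metrics and, for large $K$, in Euclidean space.
- For Euclidean $k$-means on bounded data with fixed $2\le k<K$, the worst-case error is only $\Theta(\varepsilon\log^{2\lceil (K-k)/2\rceil}(1/\varepsilon))$. In particular, in any dimension, every 2-means coreset is an additive $K$-means coreset, at a polylogarithmic loss.

## 1 Introduction

Given a finite set $P$ in a metric space and a set $S$ of centers, let
$$\mathrm{cost}(p,S)=\min_{c\in S}\mathrm{dist}(p,c)^z,\qquad \mathrm{cost}(P,S)=\sum_{p\in P}\mathrm{cost}(p,S).$$
We use the broad notion of coreset for which Cohen-Addad, Larsen, Saulpic, and Schwiegelshohn [CLSS22] proved their Euclidean lower bound. A summary is a finite set $Q$ of arbitrary points of the space, with weights $w\ge0$ and an offset $\Delta$, which we take to be nonnegative. Its error on $S$ is
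$$\mathrm{err}(S)=\Delta+\sum_{q\in Q}w(q)\,\mathrm{cost}(q,S)-\mathrm{cost}(P,S).$$
It is an *$(\varepsilon,k,z)$-coreset* if $|\mathrm{err}(S)|\le\varepsilon\,\mathrm{cost}(P,S)$ whenever $1\le|S|\le k$.

The parameter $k$ must be fixed before the data is discarded, while the right number of clusters is often found only afterwards. Size bounds suggest that underestimating $k$ does little harm. In $n$-point metrics, the optimal size for $k$-median is $\tilde\Theta(k\varepsilon^{-2}\log n)$ [FL11, CLSS22], so doubling $k$ at a fixed size costs about a factor $\sqrt2$ in accuracy. But this compares two different coresets, each built for its own $k$. It says nothing about the coreset that was actually stored. This leads to our question:

> *What does being an $(\varepsilon,k,z)$-coreset imply about solutions with $K>k$ centers?*

A purely multiplicative guarantee is impossible. Take $K$ tight, heavily populated clusters and one further point. Omitting that point gives an excellent coreset for $k$ centers, but misses almost the entire optimal cost for $K$ centers. We therefore measure the error against the cost of a few of the $K$ centers. With this normalization the question has a sharp answer.

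### 1.1 Our Results

| Setting | Upper bound | Lower bound |
|---|---|---|
| General metrics, $k/K$ fixed, $k\ge\ln^3(1/\varepsilon)$ | $O(\varepsilon^{\gamma})$ | $\Omega(\varepsilon^{\gamma}/\log(1/\varepsilon))$ |
| Euclidean, any $z$, $k/K$ fixed, $K$ large | $O(\varepsilon^{\gamma})$ | $\Omega(\varepsilon^{\gamma}/\log^3(1/\varepsilon))$ |
| General metrics, $k$ and $K$ fixed | $O(1)$ | $\Omega(1)$ |
| Euclidean $k$-means, unit ball, $2\le k<K$ fixed | $O(\varepsilon\log^{\kappa}(1/\varepsilon))$ | $\Omega(\varepsilon\log^{\kappa}(1/\varepsilon))$ |

*Figure 1: Worst-case error on $K$ centers, where $\gamma=\gamma(k/K)$ and $\kappa=2\lceil(K-k)/2\rceil$.*

Throughout, $0<\varepsilon<1/2$ and $L=\ln(1/\varepsilon)$. The power $z\ge1$ is a constant. Our first result applies to every coreset.

**Theorem 1.** *Consider an $(\varepsilon,k,z)$-coreset in any metric space. Let $|S|=K>k$, and let $A\subset S$ have size $a$, where $1\le a<k$. For every $0<\theta<1$,*
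$$|\mathrm{err}(S)|\le 3\left(\varepsilon+e^{-\theta^2(k-a)/2}\right)^{\gamma(s)}\mathrm{cost}(P,A),\qquad s=(1-\theta)\frac{k-a}{K-a}.$$

Let $O$ be an optimal solution with $a$ centers, of cost $\mathrm{OPT}_a$. If $A$ contains the center of $S$ nearest to each center of $O$, then $\mathrm{dist}(p,A)\le\mathrm{dist}(p,S)+2\,\mathrm{dist}(p,O)$. Suppose that $\varepsilon$ is small, $k\ge L^3$, $a\le k/L$, and $k/K$ is bounded away from $1$. Taking $\theta=2/L$ gives
$$|\mathrm{err}(S)|=O\big(\varepsilon^{\gamma(k/K)}\big)\cdot\big(\mathrm{cost}(P,S)+\mathrm{OPT}_a\big).$$

Our lower bounds use only the simplest summaries. A *halving* of $P$ consists of half of its points, each with weight $2$, and has no offset. In all the hard instances, the cost of the offending solution, the cost of any one of its centers, and $\mathrm{OPT}_K$ are $\Theta(|P|)$. The choice of normalization is therefore immaterial for them.

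**Theorem 2.** *Let $1\le k<K$ and $\eta=\varepsilon^{\gamma(k/K)}$. There is a point set in a finite metric with a halving that is an $(\varepsilon,k,z)$-coreset and has relative error $\Omega(\eta/\ln(e/\eta))$ on some solution with $K$ centers.*

Since $s/\pi\le\gamma(s)\le s$, the two theorems locate the point at which a coreset stops being informative. For $k\ge \max(2,L)$, Theorem 1 with $a=\lfloor k/2\rfloor$ and $\theta=1/2$ gives error $o(1)$ whenever $K=o(kL)$. By Theorem 2, the error can be $\Omega(1)$ once $K\ge kL$.

A Euclidean coreset must answer a continuum of queries, including centers that combine several other centers. One might expect this to force a better exponent. Our main lower bound shows that it does not.

**Theorem 3.** *Fix $0<s<1$ and $\varepsilon$. For all sufficiently large $K$, there is a finite set on the unit sphere in dimension $O(L^4\log K)$ with a halving that is an $(\varepsilon,\lfloor sK\rfloor,z)$-coreset and has relative error $\Omega(\varepsilon^{\gamma(s)}/L^3)$ on some solution with $K$ centers.*

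When only a few centers are added, Euclidean geometry does help.

**Theorem 4.** *Let $2\le k<K$ and $\kappa=2\lceil (K-k)/2\rceil$.*

*(a) Let $P$ and $Q$ lie in the unit ball of $\mathbb R^d$, and suppose that $Q$ is an $(\varepsilon,k,2)$-coreset of $P$ for centers in $\mathbb R^{d+1}$. Then every $S\subset\mathbb R^d$ of size $K$ satisfies*
$$|\mathrm{err}(S)|\le C\,\varepsilon L^{\kappa}\,\big(\mathrm{cost}(P,S)+|P|\big),$$
*where $C$ depends only on $K-k$. For $k=2$, centers in $\mathbb R^d$ suffice.*

*(b) For fixed $k,K$ and all small $\varepsilon$, some halving in dimension $K-1$ satisfies these hypotheses and has relative error $\Omega(\varepsilon L^{\kappa})$ on a solution with $K$ centers.*

So one extra center costs a factor $\log^2(1/\varepsilon)$, and a second costs only a further constant factor. We do not determine the Euclidean behavior between the ranges of Theorems 3 and 4, nor the analogue of Theorem 4 for $z\ne2$.

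### 1.2 Overview of our Techniques

**Upper bounds.** Delete each center of $S\setminus A$ independently with probability $x$. The expected error is a polynomial $F(x)$ with $F(0)=\mathrm{err}(S)$. The coreset property makes $F$ small near $x=1$. A point pays for its nearest surviving center, so its expected cost has nonnegative coefficients. This bounds $F$ on the complex unit disc. The exponent $\gamma(s)$ is the harmonic measure of the slit $[1-s,1]$ as seen from $0$.

For Theorem 4, we write a function of $\max(x,y)$ as a singular integral of functions of $\lambda x+(1-\lambda)y$. Each use of this identity removes one center, loses one logarithm, and applies a Hilbert transform. A leftover transform loses one more logarithm, whereas two transforms cancel. This explains the parity in $\kappa$.

**Lower bound for discrete metrics.** As in [CLSS22], we use distances $1$ and $2^{1/z}$. A client close to $j$ random facilities misses a given set of $t$ facilities with probability $(1-t/K)^j$. Mixing the values of $j$ turns any suitably normalized polynomial into the error of a halving.

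**Euclidean lower bound.** We replace the facilities by $K$ random vectors. A client is the sum of $j$ of them plus Gaussian noise. The task is to show that $k$ arbitrary centers can do nothing more than select $k$ facilities. Counting parameters is not enough, since $k$ centers have far more than $K$ coordinates.

We instead delete all but a polylogarithmic fraction of the centers. The remaining query is simple enough for a VC bound, and Gaussian concentration shows that it still captures the whole effect of the noise. We then show that a query treats the $j$ summands separately. Finally, if many centers each served two facilities, the Sudakov–Fernique inequality would show that they serve pure noise just as well.

## 2 Related Work

Work on clustering coresets has concentrated on their size for a given $k$. After [FL11, CSS21, CLSS22], the Euclidean bounds were improved in [CLS+22, HLW24]. Hu, Huang, Li, and Xu [HHLX26] recently showed that $\tilde\Theta(\min\{k^{(2z+2)/(z+2)}\varepsilon^{-2},k\varepsilon^{-z-2}\})$ input points are optimal. An additive term of the kind we use appears in the lightweight coresets of Bachem, Lucic, and Krause [BLK18]. We know of no earlier guarantee for an arbitrary coreset on more than $k$ centers.

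For set systems, the closest problem is approximate inclusion–exclusion, introduced by Linial and Nisan [LN90]. Exact sizes of $k$-wise unions determine the measure of a $K$-wise union up to $e^{-\tilde\Theta(k^2/K)}$ [KLS96]. Bogdanov and Williamson [BW17] and Huang and Viola [HV22] study noisy versions, through the degree and weight of polynomials approximating OR. The order of magnitude $\Theta(k/K)$ of our exponent already appears in their tradeoffs. Our contributions are its exact value for clustering, its attainment in Euclidean space, and Theorem 4.

The harmonic measure of a slit is classical. Analytic continuation of a generating polynomial, and dilation to control its coefficients, are used in population recovery [PSW17]. The horizon $k\log(1/\varepsilon)$ parallels the one for predicting unseen species [OSW16]. Brown and Grabovsky [BG24] obtain a related arcsine exponent for extrapolating completely monotone functions.

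Theorem 4 is dual to approximating a maximum by shallow ReLU networks of small total weight. Ongie, Willett, Soudry, and Srebro [OWSS20] show that exact representation of piecewise linear functions can require infinite weight. Safran, Reichman, and Valiant [SRV24] study the width needed to approximate the maximum.

### 2.1 Roadmap

Section 3 constructs the polynomial behind Theorems 2 and 3. Section 4 proves Theorem 3, and Section 5 proves Theorem 2. Section 6 proves Theorems 1 and 4(a). Appendix A proves Theorem 4(b).

## 3 Preliminaries

**Standard tools.** Let $g\sim N(0,I_d/d)$. We use the following facts; see [V18] and, for the VC dimension of intersections, [BEHW89].

- *Concentration.* If $f$ is $R$-Lipschitz, then $\Pr[|f(g)-\mathbb Ef(g)|>Ru]\le2e^{-du^2/2}$.
- *Sudakov–Fernique.* If $v_1,\dots,v_M$ have pairwise distances at least $D$, then $\mathbb E\max_i\langle v_i,g\rangle\ge(1-o(1))D\sqrt{(\ln M)/d}$ as $M\to\infty$. This is the comparison with independent Gaussians of variance $D^2/(2d)$.
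- *VC bound.* Intersections of $n$ halfspaces in $\mathbb R^d$ have VC dimension $V=O(nd\log n)$. The expected largest deviation, over these sets, between a distribution and the empirical measure of $K$ samples is $O(\sqrt{V/K})$.

**Polynomials that are small on a slit.** For $0<s<1$, put $\sigma=s/(2-s)$ and $\zeta_s(x)=\sigma\frac{1+x}{1-x}$. This map sends the unit disc to the right half-plane, the slit $[1-s,1)$ to $[1,\infty)$, and $0$ to $\sigma$. Note also that $\gamma(s)=1-\frac4\pi\arctan\sqrt{1-s}$. The first lemma is a case of the classical two-constants theorem.

**Lemma 1.** *If a polynomial satisfies $|F|\le1$ on the unit disc and $|F|\le\delta$ on $[1-s,1]$, then $|F(0)|\le\delta^{\gamma(s)}$.*

*Proof.* We may assume $0<\delta<1$. The function $h=\frac2\pi\operatorname{Re}\arcsin\zeta_s$ is harmonic on the slit disc and takes values in $[0,1]$. It tends to $0$ at every point of the unit circle other than $1$. Hence the subharmonic function $\ln|F|-h\ln\delta$ has nonpositive upper limit at every boundary point. It is therefore nonpositive at $0$, where $h=\gamma(s)$. ∎

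**Lemma 2.** *Let $\eta=\varepsilon^{\gamma(s)}$. There is a polynomial $F(x)=\sum_{j=0}^J\mu_jx^j$ with rational coefficients and $J=O(L^2)$ such that*
$$\sum_j|\mu_j|\le\tfrac12,\qquad F(1)=0,\qquad \max_{[1-s,1]}|F|\le\frac\varepsilon4,\qquad F(0)=\Omega\Big(\frac{\eta}{\ln(e/\eta)}\Big).$$

*Proof.* Let $\rho=1-1/(2L)$ and define $s'$ by $1-s'=\rho(1-s)$. The arctangent formula gives $\gamma(s')\le\gamma(s)+1/L$. Put $\sigma'=s'/(2-s')$ and $\lambda=2L/\pi$. Then $\lambda\sigma'\le L\gamma(s')\le\ln(e/\eta)$.

Let $G(\zeta)=\cosh(\lambda\arccos\zeta)$. On the two sides of $[1,\infty)$, the function $\arccos$ takes opposite, purely imaginary values. So $G$ extends analytically across this ray, and $|G|\le1$ on it.

In the closed right half-plane we have $0\le\operatorname{Re}\arccos\zeta\le\pi/2$. There
$$|G|\le1/\varepsilon,\qquad |G'(\zeta)|\le(\lambda/\varepsilon)\,|1-\zeta^2|^{-1/2}.$$
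The second bound is at most $\lambda/\varepsilon$ on the imaginary axis and vanishes at infinity. By the maximum principle, $|G'|\le\lambda/\varepsilon$ throughout the half-plane.

Now set $U(x)=\varepsilon(1-x)^2G(\zeta_{s'}(x))$. In the unit disc, $|U|\le4$ and $|U'|\le4+2\lambda\sigma'$. On $[1-s',1)$ we have $|U|\le\varepsilon$. Moreover,
$$U(0)\ge\tfrac12e^{-\lambda\arcsin\sigma'}=\tfrac12\varepsilon^{\gamma(s')}\ge\eta/(2e).$$
The Taylor coefficients of $U$ are real. By Parseval's identity for $U'$ and Cauchy–Schwarz, their absolute values sum to $O(\ln(e/\eta))$.

The $j$th coefficient of $U(\rho x)$ is at most $4\rho^j$ in absolute value. Truncating this series at degree $O(L^2)$ therefore changes it by at most $\varepsilon$ on $[0,1]$. To obtain $F$, round the remaining coefficients to nearby rationals, multiply by $1-x$, and divide by a large integer of order $\ln(e/\eta)$. ∎

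**From a polynomial to a halving.** Let $\pi_j=|\mu_j|$ for $j\ge1$, and $\pi_0=1-\sum_{j\ge1}\pi_j\ge1/2$. Given distributions $\nu_0,\dots,\nu_J$ of clients, put $V_j(S)=\mathbb E_{p\sim\nu_j}\mathrm{cost}(p,S)$.

For each $j$, place $(\pi_j+\mu_j)|P|/2$ points distributed as $\nu_j$ in $Q$, and $(\pi_j-\mu_j)|P|/2$ such points in $P\setminus Q$. Since $\sum_j\mu_j=0$, this is a halving, and
$$\frac{\mathrm{cost}(P,S)}{|P|}=\sum_j\pi_jV_j(S),\qquad\frac{\mathrm{err}(S)}{|P|}=\sum_j\mu_jV_j(S).\tag{1}$$

## 4 Lower Bound in Euclidean Spaces

Fix $s$ and $\varepsilon$, and take $F$ and $J$ from Lemma 2. Set
$$\beta=\frac1{50J},\qquad\tau=0.9\beta,\qquad d=\lceil2\tau^{-2}\ln K\rceil,\qquad n=\lfloor K/d^3\rfloor .$$
Let $R$ be a constant, depending on $\varepsilon$ and $z$, to be chosen later. A *query* is a function
$$f=\max_{i\le N}\ell_i,\qquad \ell_i(x)=\langle u_i,x\rangle+b_i,\qquad N\le K,\quad\|u_i\|\le R.$$
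We write $m=\mathbb Ef(g)$.

All limits in this section are as $K\to\infty$ and are uniform over queries. "With high probability" means with probability $1-o(1)$, and $X\approx Y$ means that $X-Y\to0$ in probability. Put $t=Rd^{-1/4}$ and $\omega=2e^{-\sqrt d/2}$. An $R$-Lipschitz function of $g$ is within $t$ of its mean, except with probability $\omega$.

Given *codewords* $y_1,\dots,y_K\in\mathbb R^d$, draw $a_1,\dots,a_J$ uniformly from $[K]$, independently of each other and of $g$. For $0\le j\le J$, let
$$Y_j=y_{a_1}+\dots+y_{a_j},\qquad X_j=Y_j+\sqrt{1-j\beta^2}\,g .$$

**Lemma 3.** *The codewords can be fixed so that the following hold.*

1. *Uniformly over intersections $\Pi$ of at most $n$ closed halfspaces, $\Pr[y_{a_1}\in\Pi]=\Pr[\beta g\in\Pi]+o(1)$ and $\Pr[X_j\in\Pi]=\Pr[g\in\Pi]+o(1)$.*
2. *For distinct $a,b,a',b'$, we have $\|y_a+y_b-y_{a'}-y_{b'}\|\le2\beta(1+3\beta)$.*
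3. *$\|y_{a_1}\|\approx\beta$ and $\|X_j\|\approx1$.*

*Proof.* Draw the codewords as independent copies of $\beta g$. We check that each property holds with high probability.

The first half of (1) is the VC bound, because $nd\log n=O(K/d)$. For the second half, replace the summands of $Y_j$ one at a time by independent copies of $\beta g$. Conditioned on the other summands, the event is a translate of $\Pi$. So each replacement changes its probability by $o(1)$.

The vector in (2) is distributed as $2\beta g$, and $\Pr[\|g\|>1+3\beta]\le2K^{-9}$. A union bound applies.

For (3), averaged over the codewords, $y_{a_1}$ is distributed as $\beta g$. Likewise $X_j$ is distributed as $g$ when the indices are distinct. Now use Markov's inequality. ∎

We refer to these properties as (C1), (C2), and (C3).

**Step One.** We first show that the noise affects a query only through the number $m$.

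**Lemma 4.** *$f(X_j)\approx\max\{m,f(Y_j)\}$.*

*Proof.* Let $I$ contain each index $i\le N$ independently with probability $q=d^{-4}$. Let $f_I=\max_{i\in I}\ell_i$, with $f_\emptyset=-\infty$. With high probability $|I|\le n$. We claim that, uniformly in $y\in\mathbb R^d$ and $\rho\in[0,1]$,
$$f(y+\rho g)\approx\max\{f(y),f_I(y+\rho g)\}.\tag{2}$$

For the lower bound, note that $f\ge f_I$. Also, the affine function attaining $f(y)$ changes by at most $t$ with high probability when $\rho g$ is added.

For the upper bound, let $\psi=\mathbb Ef(y+\rho g)$. The left side of (2) is at most $\psi+t$ with high probability, so we are done if $\psi\le f(y)+2t$.

Otherwise, let $p_i$ be the probability that $f(y+\rho g)\ge\psi-t$ and $i$ is the first index attaining this maximum. Then $\sum_ip_i\ge1/2$. Also $p_i\le\omega$, because $\ell_i(y)<\psi-2t$. So $\sum_{i\in I}p_i$ has mean at least $q/2$ and variance at most $q\omega$. With high probability it is at least $q/4>\omega$.

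For any such $I$, we have $\Pr_g[f_I(y+\rho g)\ge\psi-t]>\omega$. Concentration forces $\mathbb E_gf_I(y+\rho g)\ge\psi-2t$. Hence $f_I(y+\rho g)\ge\psi-3t$ with high probability. This proves (2).

Let $h=\max\{f(0),f_I\}$. By (2) with $y=0$, we have $h(g)\approx m$. Applying (C1) to the sublevel sets of $h$ gives $h(X_j)\approx m$. Applying (C1) to the affine function attaining $f(0)$ gives $f(X_j)\ge f(0)-t$ with high probability. Using (2) with $y=Y_j$, we conclude that
$$f(X_j)\approx\max\{f(X_j),f(0)\}\approx\max\{f(Y_j),h(X_j)\}\approx\max\{f(Y_j),m\}.\qquad∎$$

**Step Two.** Next we show that the summands of $Y_j$ do not interact. Fix a constant $\delta>0$. Since $b_i=\mathbb E\ell_i(g)\le m$, the vectors
$$v_i=\frac{u_i}{m+\delta-b_i}$$
have norm at most $R/\delta$. Moreover, $\ell_i(x)>m+\delta$ if and only if $\langle v_i,x\rangle>1$. In particular,
$$\max_i\langle v_i,g\rangle\le1\quad\text{with high probability.}\tag{3}$$
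Say that $i$ *sees* $a$ if $\langle v_i,y_a\rangle>\beta$. By (3) and (C1),
$$\text{any $n$ indices together see only $o(K)$ codewords.}\tag{4}$$

**Lemma 5.** *$f(X_j)\approx\max\{m,f(y_{a_1}),\dots,f(y_{a_j})\}$.*

*Proof.* Consider any set of at most $d^4$ indices. By (C1) and $d^4\omega\to0$, all but $o(K)$ codewords satisfy $|\langle u_i,y_a\rangle|\le t$ for every $i$ in the set. We use this observation twice.

First apply it to the index attaining $f(y_{a_l})$. The other summands are independent of $a_l$. So $f(Y_j)\ge f(y_{a_l})-Jt$ with high probability, for each $l$.

For the other direction, call $a$ *popular* if more than $d^4$ indices see it. The random set $I$ from Lemma 4 sees a given popular codeword with probability at least $1-1/e$. By (4), only $o(K)$ codewords are popular.

We may therefore apply the observation to the indices that see $a_l$. With high probability, $|\langle u_i,y_{a_{l'}}\rangle|\le t$ whenever $i$ sees $a_l$ and $l'\ne l$.

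Suppose that this holds and that $f(Y_j)=\ell_i(Y_j)>m+\delta$. Then $\langle v_i,Y_j\rangle>1>j\beta$, so $i$ sees some $a_l$. Consequently $f(Y_j)\le f(y_{a_l})+Jt$. Since $\delta$ is arbitrary, Lemma 4 completes the proof. ∎

**Step Three.** Finally, we show that $N$ affine functions can favor essentially only $N$ codewords.

**Lemma 6.** *For fixed $\delta>0$ and large $K$, at most $N+\delta K$ codewords satisfy $f(y_a)>m+\delta$.*

*Proof.* Suppose there are more. Assign each of them to an index $i$ with $\langle v_i,y_a\rangle>1$, and pair up codewords assigned to the same index. At most one codeword per index is left over, so we obtain at least $\delta K/2$ disjoint pairs.

Draw $n$ of these pairs independently and uniformly. Call a draw *good* if neither of its codewords is seen by the index of any other draw. By (4), each draw is good with high probability. Fix an outcome with at least $n/2$ good draws. Their pairs are distinct, since an index sees the codewords assigned to it.

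Take two good draws. Let $v,v'$ be the vectors of their indices, and $w,w'$ the midpoints of their pairs. Then $\langle v,w\rangle$ and $\langle v',w'\rangle$ exceed $1$, while $\langle v,w'\rangle$ and $\langle v',w\rangle$ are at most $\beta$. By (C2),
$$\|v-v'\|\ge\frac{\langle v-v',w-w'\rangle}{\|w-w'\|}\ge\frac{2-2\beta}{\beta(1+3\beta)}\ge\frac{1.8}\beta .$$
Since $\ln(n/2)=(1-o(1))\ln K$, the Sudakov–Fernique inequality gives
$$\mathbb E\max_i\langle v_i,g\rangle\ge(1-o(1))\frac{1.8}{\beta}\cdot\frac{\tau}{\sqrt2}>1.1 .$$
This maximum is an $(R/\delta)$-Lipschitz function of $g$. By concentration and (3), its mean is at most $1+o(1)$, a contradiction. ∎

**Combining the steps.**

*Proof of Theorem 3.* Use the halving (1), where $\nu_j$ is the law of $X_j/\|X_j\|$.

Choose $R_0\ge2$ with $\big(\frac{R_0+1}{R_0-1}\big)^z\le1+\varepsilon$. If all centers have norm at least $R_0$, then all points of the sphere have the same cost up to a factor $1+\varepsilon$. Every halving is accurate on such a solution. Otherwise, centers of norm above $R_0+2$ serve no point and can be removed.

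It remains to consider centers of norm at most $R/2$, where $R=2R_0+4$. The corresponding cost functions are uniformly Lipschitz on the sphere. Large finite samples from the $\nu_j$ therefore satisfy (1) up to $o(1)$, simultaneously for all these solutions.

For such a solution $S$ with $|S|\le K$, let $f(x)=\max_{c\in S}(2\langle c,x\rangle-\|c\|^2)$. On the unit sphere,
$$\mathrm{cost}(p,S)=\Phi(f(p)),\qquad\Phi(u)=\max\{1-u,0\}^{z/2}.$$
On $[-R^2,\infty)$, which contains $m$ and all these values of $f$, the function $\Phi$ is nonincreasing, bounded, and uniformly continuous. Let $x(u)$ be the fraction of codewords with $\Phi(f(y_a))>u$. Lemma 5 and (C3) give
$$V_j(S)=\mathbb E\min\{\Phi(m),\Phi(f(y_{a_1})),\dots,\Phi(f(y_{a_j}))\}+o(1)=\int_0^{\Phi(m)}x(u)^j\,du+o(1).\tag{5}$$
By (1),
$$\frac{\mathrm{err}(S)}{|P|}=\int_0^{\Phi(m)}F(x(u))\,du+o(1),\qquad\frac{\mathrm{cost}(P,S)}{|P|}\ge\frac{\Phi(m)}2-o(1).$$

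For $c\ne0$ we have $2\langle c,g\rangle-\|c\|^2\le\langle c/\|c\|,g\rangle^2$. A union bound then gives $f(g)\le4\tau^2$ with high probability. So $m\le1/2$ and $\Phi(m)\ge2^{-z/2}$. In particular, $\mathrm{OPT}_K=\Theta(|P|)$.

Suppose that $|S|\le sK$. By Lemma 6, $x(u)\ge1-s-\delta$ for all $u<\Phi(m+\delta)$. Letting $\delta\to0$ slowly and using Lemma 2, we get
$$|\mathrm{err}(S)|/|P|\le(\varepsilon/4)\Phi(m)+o(1).$$
For large $K$, the halving is therefore an $(\varepsilon,\lfloor sK\rfloor,z)$-coreset.

Now let $S=\{y_a/\|y_a\|:a\in[K]\}$. Then $m\le2\sqrt{2(\ln K)/d}-1\le1.8\beta-1$, whereas $f(y_{a_1})=2\|y_{a_1}\|-1\approx2\beta-1$. By (5), $V_0=\Phi(m)+o(1)$, and $V_j=\Phi(2\beta-1)+o(1)$ for $j\ge1$. Since $\sum_j\mu_j=0$,
$$\frac{\mathrm{err}(S)}{|P|}\ge F(0)\Big((2-1.8\beta)^{z/2}-(2-2\beta)^{z/2}\Big)-o(1)=\Omega\big(\varepsilon^{\gamma(s)}/L^3\big).$$
Any one center of $S$ costs at most $2^z|P|$, which finishes the proof. ∎

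## 5 Lower Bound for Discrete Metrics

*Proof of Theorem 2.* The space consists of $K$ facilities and the clients. A client of type $(a_1,\dots,a_j)\in[K]^j$ is at distance $1$ from the facilities $a_1,\dots,a_j$. All other distances between distinct points equal $2^{1/z}\le2$, so this is a metric.

Apply Lemma 2 with $s=k/K$, and let $\nu_j$ be uniform on the types in $[K]^j$. The coefficients are rational, so the halving (1) can be realized exactly by taking many clients of each type.

Let $S$ consist of $t$ facilities and possibly some clients, with $1\le|S|\le k$. If we disregard that clients in $S$ pay nothing, then $V_j(S)=1+(1-t/K)^j$. Each client in $S$ changes the error by at most $2$. Hence, for large $|P|$,
$$|\mathrm{err}(S)|\le|P|\cdot|F(1-t/K)|+2k\le\varepsilon(|P|-k)\le\varepsilon\,\mathrm{cost}(P,S).$$
The solution consisting of all $K$ facilities has error $F(0)|P|$, and no solution costs more than $2|P|$. ∎

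The third row of Figure 1 follows from the same construction, with $F$ a small rational multiple of $\prod_{t=0}^k(x-1+t/K)$. The error on $K$ centers is then bounded below independently of $\varepsilon$.

## 6 Upper Bounds

### 6.1 Arbitrary Metrics

*Proof of Theorem 1.* Let $M=\mathrm{cost}(P,A)$ and $N=K-a$. Obtain $T$ from $S\setminus A$ by deleting each center independently with probability $x$. Then $F(x)=\mathbb E\,\mathrm{err}(A\cup T)$ is a polynomial with $F(0)=\mathrm{err}(S)$.

Fix a point $p$. Let $c_1\le\dots\le c_N$ be the values $\mathrm{cost}(p,A\cup\{c\})$ for $c\in S\setminus A$. Put $c_0=0$ and $c_{N+1}=\mathrm{cost}(p,A)$. The point pays the increment $c_{j+1}-c_j$ exactly when the first $j$ centers are deleted, so
$$\mathbb E\,\mathrm{cost}(p,A\cup T)=\sum_{j=0}^N(c_{j+1}-c_j)x^j .$$
These coefficients are nonnegative and sum to $\mathrm{cost}(p,A)$. Thus, for complex $|x|\le1$,
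$$|F(x)|\le\Delta+\sum_{q\in Q}w(q)\,\mathrm{cost}(q,A)+M\le3M .$$
The same bound holds for $|\mathrm{err}(A\cup T)|$, for every $T$.

For $x\in[1-s,1]$, we have $\mathbb E|T|\le(1-\theta)(k-a)$. The Chernoff bound gives
$$\Pr[|T|>k-a]\le\big(e^\theta(1-\theta)\big)^{k-a}\le e^{-\theta^2(k-a)/2}.$$
If $|T|\le k-a$, the coreset property bounds the error by $\varepsilon M$. So $|F|\le3M(\varepsilon+e^{-\theta^2(k-a)/2})$ on the slit. Lemma 1 finishes the proof. ∎

### 6.2 Euclidean $k$-Means

Write $u_+=\max\{u,0\}$.

**Lemma 7.** *Let $\nu$ be a signed measure on $[-1,1]^r$ of total variation at most $1$. Suppose that $|\int(\langle\theta,x\rangle-b)_+\,d\nu|\le\varepsilon$ whenever $\|\theta\|_1\le1$ and $|b|\le1$. Then*
$$\Big|\int\big(\max_jx_j\big)_+\,d\nu\Big|=O_r\big(\varepsilon L^{2\lfloor r/2\rfloor}\big).$$

*Proof.* Let $H\phi(u)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\phi(t)}{u-t}dt$ be the Hilbert transform. It commutes with differentiation and satisfies $H^2=-\mathrm{Id}$.

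Let $\phi_0$ be the tent function $(1-|u-1|)_+$, mollified at scale $\varepsilon$. It is within $\varepsilon$ of $u_+$ on $[-1,1]$. Let $\phi_1=H\phi_0$, so that $H\phi_1=-\phi_0$.

The function $\phi_0''$ is a combination of three smooth bumps of width $\varepsilon$ and mass $1$. The transform of such a bump, centered at $0$, is $O(1/(\varepsilon+|u|))$. For $|u|\ge4$ and $l\le2$, the $l$th derivative of $\phi_1$ is $O(|u|^{-l-1})$. It follows that
$$\|\phi_i\|_\infty+\|\phi_i'\|_\infty+\|\phi_i''\|_1=O(L^i)\qquad(i=0,1).\tag{6}$$

For $\phi\in\{\phi_0,\phi_1\}$ we have the identity
$$\phi(\max\{u,v\})=\frac{\phi(u)+\phi(v)}2-\frac1{2\pi}\,\mathrm{p.v.}\!\int H\phi\big(\lambda u+(1-\lambda)v\big)\frac{d\lambda}{\lambda(1-\lambda)}.\tag{7}$$
Indeed, for $u\ne v$, substituting $t=\lambda u+(1-\lambda)v$ turns the integral into
$$\operatorname{sgn}(u-v)\;\mathrm{p.v.}\!\int H\phi(t)\Big(\frac1{u-t}-\frac1{v-t}\Big)dt=-\pi\operatorname{sgn}(u-v)\big(\phi(u)-\phi(v)\big).$$
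For $u=v$ the integral vanishes. The identity for the minimum is the same, with the sign of the integral reversed.

Let $E_n^i$ be the supremum of $\frac1{\varepsilon\Lambda}|\int\phi_i(Z(x))\,d\nu|$. Here $\Lambda\ge1$, and $Z$ is a maximum or a minimum of $n$ linear forms whose coefficient vectors have $\ell_1$ norm at most $\Lambda$. On $[-\Lambda,\Lambda]$,
$$\phi(u)=\phi(-\Lambda)+\phi'(-\Lambda)(u+\Lambda)_++\int_{-\Lambda}^\Lambda\phi''(b)(u-b)_+\,db .$$
The hypothesis, which covers constants through $\theta=0$, and (6) give $E_1^i=O(L^i)$.

For $n\ge2$, apply (7) with $u$ the first form and $v$ the maximum or minimum of the others. By (6), the ranges $|\lambda|<\varepsilon^2$, $|1-\lambda|<\varepsilon^2$, and $|\lambda|>\varepsilon^{-2}$ contribute $O(\varepsilon^2L\Lambda)=O(\varepsilon\Lambda)$ at each point.

For every other $\lambda$, the function $\lambda u+(1-\lambda)v$ is a maximum or minimum of $n-1$ linear forms of norm at most $(|\lambda|+|1-\lambda|)\Lambda$. Over these $\lambda$,
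$$\int\frac{|\lambda|+|1-\lambda|}{|\lambda(1-\lambda)|}\,d\lambda=O(L).$$
Therefore $E_n^i=O(1+E_{n-1}^i+L\,E_{n-1}^{1-i})$. By induction,
$$E_n^0=O_n(L^{2\lfloor n/2\rfloor}),\qquad E_n^1=O_n(L^{2\lceil n/2\rceil-1}).$$
The bound on $E_r^0$ proves the lemma. ∎

*Proof of Theorem 4(a).* Let $\mu=\frac1{|P|}\big(\sum_{q\in Q}w(q)\delta_q-\sum_{p\in P}\delta_p\big)$. For $\ell(p)=\langle u,p\rangle+b$, put $\|\ell\|=\|u\|+|b|$.

If $\|\ell\|\le1$, the center $\big(u/2,\sqrt{2-b-\|u\|^2/4}\big)\in\mathbb R^{d+1}$ has squared distance $\|p\|^2+2-\ell(p)\le4$ from each $p$ in the unit ball. Compare a solution of $k$ such centers with the single center for $\ell=0$. The offset cancels, and by homogeneity any $k$ affine functions satisfy
$$\Big|\int\max_{i\le k}\ell_i\,d\mu\Big|=O(\varepsilon)\max_i\|\ell_i\|.\tag{8}$$
Taking $\ell_i=1$ shows that $\mu$ has total variation $O(1)$.

For $k=2$, we can get (8) without the extra coordinate. For unit vectors $u$, the single centers $0$ and $\pm u$ control all affine functions. The pairs $\{(b-1)u,(b+1)u\}$ with $|b|\le1$ then control $(\langle u,p\rangle-b)_+$.

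Now let $\ell_1,\dots,\ell_K$ have norm at most $1$. Put $r=K-k+1$ and $M=\max_{i<k}\ell_i$. For $j\le r$, let $x_j=(\ell_{k-1+j}-M)/2\in[-1,1]$. Then
$$\max_{i\le K}\ell_i=M+2\big(\max_jx_j\big)_+ .$$
For $\|\theta\|_1\le1$ and $|b|\le1$, we can write $\langle\theta,x\rangle-b=\ell-\alpha M$ with $\|\ell\|\le3/2$ and $|\alpha|\le1/2$.

- If $\alpha\le0$, its positive part is a maximum of $k$ affine functions.
- If $\alpha>0$, its positive part is $\max\{\ell,\alpha M\}-\alpha M$, a difference of two such maxima.

By (8), the image of $\mu$ under $p\mapsto x$, divided by a constant, satisfies the hypothesis of Lemma 7. Since $2\lfloor r/2\rfloor=\kappa$, we get $|\int\max_{i\le K}\ell_i\,d\mu|=O_r(\varepsilon L^\kappa)$.

Finally, let $c_1$ be a center of $S$ of least norm $\rho$. Remove the centers of norm above $\rho+2$, which serve no point. Then
$$\mathrm{cost}(p,S)=\|p-c_1\|^2-\max_i\ell_i(p),\qquad \ell_i(p)=\|p-c_1\|^2-\|p-c_i\|^2,$$
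and $\|\ell_i\|\le(\rho+3)^2$. Also $|\mathrm{err}(\{c_1\})|\le\varepsilon(\rho+1)^2|P|$. The claim follows because $(\rho+3)^2|P|=O(\mathrm{cost}(P,S)+|P|)$. ∎

## A Lower Bound for Euclidean $k$-Means with Fixed $K$

We prove Theorem 4(b). Constants in this appendix may depend on $K$.

Let $n=K-1\ge2$ and $\delta=\varepsilon^{1/(n+2)}$. Fix a smooth even function $\chi$ that equals $1$ near $0$ and is supported in $[-\frac1{2n},\frac1{2n}]$. Define
$$h(t)=\frac{\chi(t)-\chi(t/\delta)}t,\qquad\nu(x)=\prod_{j=1}^nh(x_j),$$
and write $\nu(V)=\int_V\nu$.

The function $h$ is smooth and odd, and $\int_0^\infty h=\ln(1/\delta)=\Theta(L)$. The density $\nu$ is supported in the unit ball, with $|\nu|=O(\delta^{-n})$ and $|\partial_1\nu|=O(\delta^{-n-1})$.

The Fourier transform of $h$ is
$$\hat h(\xi)=i\big(B(\xi)-B(\delta\xi)\big),\qquad B(\xi)=\int\chi(t)\frac{\sin\xi t}t\,dt .$$
Since $B'=\hat\chi$ is integrable, $\hat h$ has supremum and total variation $O(1)$. The same then holds for $t\mapsto\hat\nu(ta)$, uniformly in $a\in\mathbb R^n$.

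**Lemma 8.** *Every intersection $V$ of at most $k-1$ halfspaces satisfies $|\nu(V)|=O(L^{n-\kappa})$.*

*Proof.* We may assume that all bounding hyperplanes meet the unit ball. Expanding the indicator of $V$ expresses $\nu(V)$ through integrals
$$I_q=\int\prod_{l=1}^q\operatorname{sgn}(\langle a_l,x\rangle-b_l)\,\nu(x)\,dx,\qquad q\le k-1,\quad\|a_l\|=1,\quad|b_l|\le1 .$$
Here $I_0=0$. We show that $I_q=O(L^q)$, and that $I_q=O(L^{q-1})$ when $q+n$ is odd. This suffices, because $n-\kappa$ equals $k-1$ when $k-1+n$ is even and $k-2$ otherwise.

Let $W=\{\xi:\delta^n\le|\xi|\le\delta^{-2n}\}$. The function $\frac1{\pi i}\int_We^{i\xi u}\frac{d\xi}\xi$ is uniformly bounded, and it equals $\operatorname{sgn}u+O(\delta^n)$ for $\delta^n\le|u|\le2$. Substituting it for each sign changes $I_q$ by $O(1)$. Hence
$$I_q=O(1)+(\pi i)^{-q}\int_{W^q}e^{-i\langle\xi,b\rangle}\,\hat\nu\Big(\sum_l\xi_la_l\Big)\prod_l\frac{d\xi_l}{\xi_l}=O(L^q).$$

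If $q+n$ is odd, the symmetry $\xi\mapsto-\xi$ removes the cosine part of the exponential. In the sine part, restrict to $\xi_1>0$ by symmetry and substitute $\xi=t(1,\theta_2,\dots,\theta_q)$. The measure becomes $\frac{dt}t\prod_{l\ge2}\frac{d\theta_l}{\theta_l}$.

For fixed $\theta$, the inner integral has the form $\int\frac{\sin ct}t\hat\nu(ta)\,dt$ over an interval. It is $O(1)$ by integration by parts, because the sine integral is bounded and $\hat\nu(ta)$ has bounded variation. Each $|\theta_l|$ lies in $[\delta^{3n},\delta^{-3n}]$, so the outer integral is $O(L^{q-1})$. ∎

*Proof of Theorem 4(b).* Let $u$ be the uniform probability density on the unit ball of $\mathbb R^n$. Let $\alpha=\alpha_0\varepsilon/L^{n-\kappa}$ for a small constant $\alpha_0>0$. Since $|\alpha\partial_1\nu|=O(\delta)$, both $u\pm\alpha\partial_1\nu$ are probability densities when $\varepsilon$ is small. Draw $Q$ from $u+\alpha\partial_1\nu$, and draw equally many points for $P\setminus Q$ from $u-\alpha\partial_1\nu$.

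Let $S\subset\mathbb R^{n+1}$ have at most $K$ centers, the smallest norm among them being $\rho$. On the ball, its cost function is $O(1+\rho)$-Lipschitz and has mean $\Theta(1+\rho^2)$ under $u$. For large samples, we may therefore replace sums by integrals, with arbitrarily small relative error uniformly in $S$.

Let $V_c\subset\mathbb R^n$ be the Voronoi cell of $c\in S$. Integrating by parts and using $\int x_1\nu=0$, we obtain
$$\frac{\mathrm{err}(S)}{|P|}=\alpha\int\mathrm{cost}(x,S)\,\partial_1\nu(x)\,dx=2\alpha\sum_{c\in S}\langle c,e_1\rangle\,\nu(V_c).$$
Only centers of norm at most $\rho+2$ contribute. If $|S|\le k$, Lemma 8 bounds this expression by $O(\alpha_0\varepsilon(1+\rho))$. For small $\alpha_0$, the halving is thus an $(\varepsilon,k,2)$-coreset.

Now take the $K$ centers $c_0=(-1,\dots,-1)\in\mathbb R^n$ and $c_j=c_0+2e_j$ for $1\le j\le n$. The cell of $c_0$ is the negative orthant, so $|\nu(V_{c_0})|=\ln^n(1/\delta)$. Since $\nu$ is invariant under permutations of the coordinates and has total mass $0$, every other cell has mass $-\nu(V_{c_0})/n$. Therefore
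$$\frac{|\mathrm{err}(S)|}{|P|}=\frac{4\alpha}n\ln^n(1/\delta)=\Omega(\varepsilon L^\kappa),$$
while $\mathrm{cost}(P,S)=O(|P|)$. ∎
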